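# Achieving Zero-Order Improvements in Contextual Optimization: The Exchange Rate between Side Information and Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Wang (2026) show that correct side information, such as a known conditional mean, can lower the leading constant in the excess risk of weighted empirical optimization (EO). We ask whether the sample can supply such information itself, and how the two sources compare. We consider nonsmooth costs and conditional distributions that are Hölder continuous in Wasserstein distance. For rules that use $K$ neighborhoods of the covariate and know all conditional moments up to degree $J$, we give an excess risk bound that is minimax optimal for the newsvendor problem, uniformly in $J$. On the one hand, no fixed number of exact moments changes the rate exponent. On the other hand, every additional neighborhood strictly improves it, even without side information. We also determine the minimax rate over all rules, including a logarithmic factor at a critical covariate dimension. Above that dimension, combining data and moments gives no better rate than using the better of the two alone. The optimal solutions perturb weighted EO by control variates built from the sample, and an adaptive version needs no knowledge of the smoothness parameters.

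## 1. Introduction

We study the contextual stochastic optimization problem
$$\min_{\theta\in\Theta}\ \big\{Z(\theta):=\mathbb E[\ell(\theta;\xi)\mid u=u_0]\big\},$$
where $\ell$ is a known cost, $\xi\in\mathbb R^{D_\xi}$ is random, and $u_0\in\mathbb R^d$ is the current covariate. The data are $n$ i.i.d. pairs $(u_i,\xi_i)$. A decision is judged by its excess risk $R(\theta)=Z(\theta)-\min_\Theta Z$.

The standard nonparametric approach is weighted EO, which minimizes a weighted average of the costs $\ell(\theta;\xi_i)$, favoring covariates near $u_0$ (Bertsimas and Kallus 2020). Lam and Wang (2026) improve it by a *directional perturbation*, a multiple of
$$\sum_i\big(\xi_i-\mathbb E[\xi\mid u_0]\big)\mathbf 1\{\|u_i-u_0\|\le h\},\tag{1}$$
where the conditional mean comes from an external forecast. This yields a *first-order* improvement, meaning a smaller constant at the same rate. They call a faster rate a *zero-order* improvement, and it does not arise in their comparisons. Without covariates, they also establish a no-free-lunch principle: first-order gains require correct side information.

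With covariates, however, a forecast is not the only way to center (1). A wider neighborhood of $u_0$ also carries information about conditional expectations. This suggests the following question: *Can the sample generate its own side information, and how many exact conditional moments is one more neighborhood worth?*

**Our Contributions.** We answer this question when the conditional law varies Hölder continuously in a Wasserstein distance. Our upper bounds cover a general class of nonsmooth costs. Our lower bounds hold already for the single-product newsvendor problem.

*1. Exchange Rate between Moments and Neighborhoods.* With $K$ neighborhoods and moments up to degree $J$, the minimax excess risk has order $(n(J+1)^{b_K})^{-2\gamma_K}$ for explicit $b_K,\gamma_K$, until the moments alone do better (Theorem 1). Thus moments multiply the effective sample size, whereas neighborhoods raise the exponent.

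*2. Zero-Order Improvements without Side Information.* There is a single distribution at which two neighborhoods beat weighted EO by a power of $n$, however its nonnegative covariate-based weights are tuned (Theorem 2).

*3. Maximal Improvements.* We find the minimax rate over all rules (Theorem 3). We then attain it adaptively, up to logarithms, in the regime where the data matter (Theorem 4).

### 1.1. Other Related Literature

**Performance of EO and Weighted EO.** Without covariates, Lam (2021) proves that a broad class of modifications cannot improve EO at first order, and Gotoh et al. (2023) obtain higher-order gains. With covariates, Ban and Rudin (2019) and Srivastava et al. (2021) give guarantees for kernel-weighted decisions. Besbes et al. (2023) compute the worst-case newsvendor regret of weighted EO when nearby contexts are close in Kolmogorov distance.

**Estimation of Conditional Distributions.** Bénézet et al. (2024) analyze box and nearest-neighbor estimators of Wasserstein-Lipschitz conditional laws, and Park et al. (2026) study minimax rates under Wasserstein loss. Im and Kurisu (2026) obtain the classical pointwise rate for robust local regression under Wasserstein-Hölder continuity. The closest work methodologically is Tang and Yang (2025), who decompose the response across scales to estimate an entire conditional law. To our knowledge, neither the dependence on $(K,J)$ nor the rate of Theorem 3 at $J=0$ has been determined before.

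**Origins of the Techniques.** Our telescoping of smoothed functions follows multilevel Monte Carlo (Giles 2008, Giles et al. 2015). Portier and Segers (2019) show that a growing number of control variates can accelerate Monte Carlo rates. The scale recursion and pigeonhole step in our lower bound resemble those for batched bandits (Perchet et al. 2016, Gao et al. 2019). For adaptation we use the interval-intersection rule of Goldenshluger and Nemirovski (1997), a form of Lepski's method.

Section 2 sets up the comparison. Section 3 gives the exchange rate, Section 4 maximizes the improvement, and Section 5 discusses scope. Proofs are in the appendices.

**Notation.** We write $\mathbb P_u$ and $\mathbb E_u$ for the law and expectation of $\xi$ given $u$, and $W_q$ for the $q$-Wasserstein distance. The Hölder norm of order $s>0$ bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest ones. For $s=0$ it is the supremum norm. Constants in $\lesssim$ and $\asymp$ may depend on the cost, on the parameters in Assumption 2 and, in Theorem 1, on $K$. They never depend on $n$, $J$ or the distribution. All results hold for $n\ge n_0$, with $n_0$ independent of $J$.

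## 2. Rate Exponents and Comparison Framework

Let $\Theta\subset\mathbb R^{D_\theta}$ be compact and convex. We normalize $\xi$ to lie in $\Xi=\{\|\xi\|\le2\}$.

**Assumption 1 (Cost Function).** The cost is convex in $\theta$ and has a measurable subgradient $g(\theta;\xi)$. Each $g(\theta;\cdot)$ extends from $\Xi$ to $\mathbb R^{D_\xi}$ with supremum norm and total variation bounded uniformly in $\theta$.

This covers any maximum of finitely many affine functions of $(\theta,\xi)$, since its subgradient is constant on each of boundedly many convex cells.

**Assumption 2 (Distribution Class).** Fix $\beta\in(0,1]$, $q\in[1,\infty)$, $s\ge0$ and $L\ge1$. The class $\mathcal P$ consists of the distributions satisfying the following conditions.

- (a) $\|u-u_0\|\le1$, and $\mathbb P(\|u-u_0\|\le h)\ge h^d/L$ for $h\le1$.
- (b) Each $\mathbb P_u$ is supported in $\Xi$ and has a density on $\mathbb R^{D_\xi}$ whose Hölder norm of order $s$ is at most $L$.
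- (c) $W_q(\mathbb P_u,\mathbb P_{u'})\le L\|u-u'\|^\beta$.
- (d) For some $\theta^*\in\Theta$, the function $G(\theta):=\mathbb E_{u_0}g(\theta;\xi)$ satisfies $\|\theta-\theta^*\|/L\le\|G(\theta)\|\le L\|\theta-\theta^*\|$ on $\Theta$.

Condition (d) is a uniform version of the second-order optimality condition. By convexity it gives $R(\theta)\le L\|\theta-\theta^*\|^2$.

**Example 1 (Newsvendor Problem).** After centering demand, let $\Theta=[-1,1]$ and $\ell(\theta;\xi)=c\theta-p\min\{\theta,\xi\}$, with $0<c<p$. Then $g(\theta;\xi)=p(\mathbf 1\{\xi\le\theta\}-\tau)$, where $\tau=1-c/p$. Our lower bounds concern this example, with $L$ above a fixed constant $L_0$.

**Definition 1 ($(K,J)$-Rules).** A neighborhood is either the index set of the $m$ covariates nearest to $u_0$, or that of the covariates within distance $h$ of $u_0$. Here $m$ and $h$ are deterministic and may depend on $n$ and $J$. A $(K,J)$-rule chooses $K$ neighborhoods $N_1,\dots,N_K$. Its decision is any measurable function of
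$$\big(\xi_i,\mathbf 1\{i\in N_1\},\dots,\mathbf 1\{i\in N_K\}\big)_{i\le n}$$
and of the conditional moment functions $u\mapsto\mathbb E_u[\xi^\alpha]$, $|\alpha|\le J$.

The case $J=0$ means no side information. The case $K=1$ includes nearest-neighbor and box-kernel weighted EO, and any regularized or distributionally robust solution built on the same local sample. With $J=1$, it also includes the perturbation (1), with its multiplier estimated from that sample.

Put $\nu=d/\beta$ and $r=\nu/q$, and define
$$b_K=\frac1{1+r+\dots+r^{K-1}},\qquad \frac1{\gamma_K}=2+\nu+\frac{r^Kb_K}{s+1}.$$
Since $r^Kb_K=1/\sum_{j=1}^Kr^{-j}$, the exponent $\gamma_K$ is strictly increasing in $K$. The limits are
$$b_\infty=(1-r)_+,\qquad \frac1{\gamma_\infty}=2+\nu+\frac{(r-1)_+}{s+1}.$$
For $1\le K\le\infty$, let
$$\delta_K=\min\Big\{\big(n(J+1)^{b_K}\big)^{-\gamma_K},\ (J+1)^{-(s+1)}\Big\}.\tag{2}$$
Finally, write
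$$\bar w=\frac1{J+1},\qquad \Lambda=n\,\bar w^{(s+1)(\nu+2)+r-1}.$$
For every $K$ we have $(s+1)/\gamma_K-b_K=(s+1)(\nu+2)+r-1$. Hence the first term in (2) is strictly smaller exactly when $\Lambda>1$.

## 3. Multilevel Perturbations: Rate Characterization and Implications

Fix a real Schwartz function $\Psi$ whose Fourier transform is supported in the unit ball and equals 1 near the origin. Define the subgradient smoothed at scale $w$ by
$$g_w(\theta;\xi)=\int g(\theta;\xi+wz)\Psi(z)\,dz.$$
Let $T(\theta;\cdot)$ be the degree-$J$ Taylor polynomial of $g_{4e\bar w}(\theta;\cdot)$ at the origin. The side information determines $\mathbb E_{u_0}T$.

**Definition 2 (Multilevel Perturbed Solution).** Choose scales $w_1\le\dots\le w_{K+1}=\bar w$, sizes $m_1\le\dots\le m_K$ with sum at most $n$, and a mesh $\delta$. Order the observations by distance from $u_0$, breaking ties by index. Let $A_1$ average over the first $m_1$ observations, $A_2$ over the next $m_2$, and so on. Set
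$$\widehat G(\theta)=A_1g+\sum_{k=2}^K(A_k-A_{k-1})g_{w_k}+(\mathbb E_{u_0}-A_K)T.\tag{3}$$
The solution $\hat\theta$ minimizes $\|\widehat G\|$ over a maximal $\delta$-separated subset of $\Theta$.

This is a $(K,J)$-rule. The first term of (3) is the weighted EO subgradient. The last is a control variate centered by external information, as in (1). Each middle term is a control variate centered by the next, wider neighborhood.

**Theorem 1 (Characterization of the Exchange Rate).** *Fix $K\ge1$. Under Assumption 1, for every $J\ge0$ some $(K,J)$-rule satisfies*
$$\sup_{\mathcal P}\mathbb E[R(\hat\theta)]\lesssim\delta_K^2.$$
*In Example 1, every $(K,J)$-rule satisfies $\sup_{\mathcal P}\mathbb E[R(\hat\theta)]\gtrsim\delta_K^2$.*

The proof rests on a bias-variance tradeoff that differs from scale to scale. Consider the part of $g$ between scales $w<w'$. It is concentrated near the kinks of the cost, so its average over $m$ neighbors has variance of order $w'/m$. It is also steep, so its bias can be of order $(m/n)^{1/\nu}w^{-1/q}$. One neighborhood can therefore estimate it to accuracy $\delta$ when
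$$w'\lesssim n\delta^{\nu+2}w^r.$$
Scales below $\delta^{1/(s+1)}$ contribute negligible bias, and the moments supply the scales above $\bar w$. When $\Lambda>1$, $\delta_K$ is the accuracy at which $K$ such steps bridge the gap. For the lower bound, we construct $K+1$ alternatives and show that any $K$ neighborhoods miss one of them.

### 3.1. Implications for Existing Data-Driven Optimization Methods

Table 1 lists some of the exponents. In its middle row, a single neighborhood needs moments up to degree $J\asymp n^{1/7}$ to match two neighborhoods with no side information.

**Table 1.** The exponent $2\gamma_K$ for $\beta=1$ and $s=0$.

| | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|
| $d=1,\ q=2$ | $4/7$ | $12/19$ | $28/43$ | $2/3$ |
| $d=1,\ q=1$ | $1/2$ | $4/7$ | $3/5$ | $2/3$ |
| $d=2,\ q=1$ | $1/3$ | $3/8$ | $7/18$ | $2/5$ |

Theorem 1 compares worst cases, while Lam and Wang compare methods at a fixed distribution. The separation holds in that sense too, and for general weights.

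**Theorem 2 (Zero-Order Improvement at a Fixed Distribution).** *In Example 1 there is a distribution $\mathbb P^\circ\in\mathcal P$, independent of $n$, with the following property. Let $v_1,\dots,v_n\ge0$ sum to one and be functions of the covariates and of randomness independent of the data. They may be designed with knowledge of $\mathbb P^\circ$. Then every minimizer $\hat\theta_{EO}$ of $\sum_iv_i\ell(\theta;\xi_i)$ over $\Theta$ satisfies*
$$\mathbb E[R(\hat\theta_{EO})]\gtrsim n^{-2\gamma_1}.$$

At the same distribution, the $(2,0)$-rule of Theorem 1 has expected excess risk $O(n^{-2\gamma_2})$, and $\gamma_2>\gamma_1$.

## 4. Maximizing Zero-Order Improvements

### 4.1. Optimal Rate over All Rules

We now allow arbitrary use of the full sample and of the moments up to degree $J$.

**Theorem 3 (Minimax Excess Risk).** *Let*
$$\rho_{n,J}=\begin{cases}\delta_\infty^2,&d\ne q\beta,\\[2pt] \delta_\infty^2\,\big(\log(e+\Lambda)\big)^{2(\nu+1)/(\nu+2)},&d=q\beta.\end{cases}$$
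*Under Assumption 1, some rule with $O(\log n)$ neighborhoods satisfies $\sup_{\mathcal P}\mathbb E[R(\hat\theta)]\lesssim\rho_{n,J}$. In Example 1, every rule satisfies $\sup_{\mathcal P}\mathbb E[R(\hat\theta)]\gtrsim\rho_{n,J}$.*

The value of side information thus changes at $d=q\beta$. Below this dimension, and while $\Lambda>1$, the moments multiply the effective sample size by $(J+1)^{1-r}$. Above it,
$$\rho_{n,J}=\min\{n^{-2\gamma_\infty},(J+1)^{-2(s+1)}\},$$
so one of the two sources can be discarded without loss in rate. By contrast, $b_1=1$ in every dimension. When $d>q\beta$ and $\Lambda>1$, the whole rate gain that moments give a single neighborhood can therefore be obtained from the sample alone.

### 4.2. Adaptive Approach

The preceding solutions are tuned to $(\beta,q,s)$. To remove this dependence, write $g^{(1)}=g$, $g^{(k)}=g_{w_k}$ for $2\le k\le K$, and $g^{(K+1)}=T$. With $\Delta_k=g^{(k)}-g^{(k+1)}$, we have
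$$\widehat G=\mathbb E_{u_0}T+\sum_{k=1}^KA_k\Delta_k,\qquad G=\mathbb E_{u_0}T+\sum_{k=1}^K\mathbb E_{u_0}\Delta_k.\tag{4}$$
We can therefore select a neighborhood separately for each level.

**Algorithm 1.** Set $K=\lceil\log_2n\rceil$, $w_k=2^{k-K-1}\bar w$ and $\lambda=\log^2n$. Let $\Theta_n$ be a maximal $1/n$-separated subset of $\Theta$.

1. For each $\theta\in\Theta_n$, level $k$ and coordinate, let $Y_m$ be the average of that coordinate of $\Delta_k$ over the $m$ nearest neighbors. Put $e(m)=\sqrt{\lambda w_k/m}+\lambda/m$.
2. Find the largest $m\le n$ for which $\bigcap_{j\le m}[Y_j-e(j),Y_j+e(j)]$ is nonempty. Use its midpoint in place of that coordinate of $A_k\Delta_k$ in (4).
3. Minimize the resulting $\|\widehat G\|$ over $\Theta_n$.

**Theorem 4 (Adaptive Improvement).** *Under Assumption 1, for all $(\beta,q,s,L)$ and all $J\le n$, Algorithm 1 satisfies*
$$\sup_{\mathcal P}\mathbb E[R(\hat\theta)]\lesssim\big(n(J+1)^{b_\infty}\big)^{-2\gamma_\infty}\log^4n.$$

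This matches Theorem 3 up to logarithms whenever $\Lambda\ge1$, and in particular for every fixed $J$.

## 5. Further Discussions

**Source of the Improvement.** The gain comes from combining a kinked cost with Wasserstein continuity. If $g$ is Lipschitz in $\xi$, or if Assumption 2(c) holds in total variation, then the bias of $g$ is $O(\|u-u_0\|^\beta)$. One neighborhood then already attains the classical rate $n^{-2/(\nu+2)}$.

**Scope.** Our results concern rates, so they are compatible with the constant-factor gains of Lam and Wang. The lower bounds treat polynomial moments, and other side information, such as tail probabilities near $\theta^*$, may have a different value. The grid search in Definition 2 is practical only for small $D_\theta$. Sharp constants and smoothness $\beta>1$ remain open.

# Appendices

## A. Helper Lemmas

### A.1. Lemmas for the Upper Bounds

We use two classical facts.

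- *Bernstein's inequality for band-limited functions.* If a bounded function has Fourier support in the ball of radius $\sigma$, each unit directional derivative has supremum norm at most $\sigma$ times that of the function.
- *The pointwise maximal inequality* (see Hajłasz 1996). For $F\in C^1$, we have $|F(x)-F(y)|\lesssim\|x-y\|(\mathsf M(x)+\mathsf M(y))$, where $\mathsf M$ is the Hardy–Littlewood maximal function of $\|\nabla F\|$. Moreover, $\|\mathsf M\|_{q'}\lesssim\|\nabla F\|_{q'}$ for $1<q'\le\infty$.

**Lemma 1 (Smoothing).** *Uniformly in $\theta$, $u$ and $w>0$, the function $g_w$ is bounded and*

- *(i) $\mathbb E_u\|g-g_w\|^2\lesssim w$;*
- *(ii) $\|\mathbb E_u(g-g_w)\|\lesssim w^{s+1}$;*
- *(iii) $\|\mathbb E_ug_w-\mathbb E_{u_0}g_w\|\lesssim\|u-u_0\|^\beta w^{-1/q}$.*

*The polynomial $T$ is uniformly bounded on $\Xi$, and (i)–(iii) hold with $(T,\bar w)$ in place of $(g_w,w)$.*

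*Proof.* We argue coordinatewise. Bounded variation gives $\|g-g_w\|_1\lesssim w$. Since $g$, $g_w$ and the density $f_u$ are bounded, (i) follows.

For (ii), let $Q(z)=\mathbb E_ug(\theta;\xi+z)$. Its gradient is $\int f_u(y-z)\,\nabla g(dy)$, where $\nabla g$ is a finite measure. So $\nabla Q$ has bounded Hölder norm of order $s$, and $Q(z)-Q(0)$ is a polynomial without constant term plus $O(\|z\|^{s+1})$. All moments of $\Psi$ of positive degree vanish. Integrating $Q(wz)-Q(0)$ against $\Psi$ gives (ii).

For (iii), let $q'$ be conjugate to $q$. We have $\|\nabla g_w\|_1\lesssim1$ and $\|\nabla g_w\|_\infty\lesssim1/w$, hence $\|\nabla g_w\|_{q'}\lesssim w^{-1/q}$. Apply the maximal inequality along an optimal coupling of $\mathbb P_u$ and $\mathbb P_{u_0}$. Hölder's inequality and the density bound give
$$|\mathbb E_ug_w-\mathbb E_{u_0}g_w|\lesssim W_q(\mathbb P_u,\mathbb P_{u_0})\,\|\nabla g_w\|_{q'},$$
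which proves (iii).

Finally, take $w=4e\bar w$. The $j$th directional derivatives of $g_w$ are at most $Cw^{-j}$, with $C$ independent of $j$. On $\Xi$, Taylor's theorem gives
$$|g_w-T|\le C\frac{(2/w)^{J+1}}{(J+1)!}\le C2^{-(J+1)},\qquad \|\nabla(g_w-T)\|\lesssim\frac{(2/w)^J}{w\,J!}\lesssim1.$$
These bounds transfer (i)–(iii) to $T$. ∎

**Lemma 2 (Excess Risk Bound).** *In Definition 2, suppose that $m_1+\dots+m_k\lesssim m_k$ for all $k$, and that*
$$w_1^{s+1}+\sum_{k=1}^K\Big(\frac{m_k}n\Big)^{1/\nu}w_k^{-1/q}+\Big(\sum_{k=1}^K\frac{w_{k+1}}{m_k}\Big)^{1/2}+\frac1{m_1}\lesssim\delta.\tag{5}$$
*Then $\mathbb E[R(\hat\theta)]\lesssim\delta^2$, with no further dependence on $K$.*

*Proof.* Let $H_m$ be the distance from $u_0$ to its $m$th nearest covariate. By Assumption 2(a), $H_m^d/L$ is stochastically dominated by the $m$th uniform order statistic, whose second moment is at most $2(m/n)^2$. Since $\nu\ge1$, Jensen's inequality gives
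$$\mathbb E H_m^{2\beta}\lesssim(m/n)^{2/\nu}.\tag{6}$$

Condition on the covariates. By (4) and Lemma 1, the bias of $\widehat G(\theta)$ has norm at most
$$B:=C\Big(w_1^{s+1}+\sum_kH_{m_1+\dots+m_k}^\beta w_k^{-1/q}\Big)$$
for every $\theta$. For $k=1$, this uses the split $g=g_{w_1}+(g-g_{w_1})$ together with (ii) and (iii). By (5), (6) and Minkowski's inequality, $\mathbb EB^2\lesssim\delta^2$.

The centered part $\zeta(\theta)$ of $\widehat G(\theta)$ is a sum of conditionally independent terms, each of norm $O(1/m_1)$. By (i), their total variance is $O(\sum_kw_{k+1}/m_k)$. Bernstein's concentration inequality and (5) yield
$$\mathbb P(\|\zeta(\theta)\|>x\delta)\le Ce^{-x/C},\qquad x\ge0.$$
Let $Y$ be the maximum over the grid of $\big(\|\zeta(\theta)\|-\|\theta-\theta^*\|/(2L)\big)_+$. Since the grid is $\delta$-separated,
$$\mathbb EY^2\lesssim\delta^2\sum_\theta e^{-\|\theta-\theta^*\|/(2LC\delta)}\lesssim\delta^2.$$
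Take a grid point $\theta'$ within $\delta$ of $\theta^*$. Since $\|\widehat G(\hat\theta)\|\le\|\widehat G(\theta')\|$,
$$\frac{\|\hat\theta-\theta^*\|}L\le\|G(\hat\theta)\|\le L\delta+2B+\|\zeta(\theta')\|+Y+\frac{\|\hat\theta-\theta^*\|}{2L}.$$
Rearranging, squaring and using $R(\theta)\le L\|\theta-\theta^*\|^2$ completes the proof. ∎

### A.2. Lemmas for the Lower Bounds

Consider Example 1, with $u$ uniform on the unit ball and $u_0=0$. Put $\kappa=\min\{\tau,1-\tau\}/2$. Fix a smooth density that is supported in $[-2,2]$, equals $\kappa$ on $[-1,1]$, and has distribution function $F_0$ with $F_0(0)=\tau$.

Call $D(x,u)$ *admissible* if:

- $D(\cdot,u)$ is $C^1$ and supported in $[-1,1]$;
- $\partial_xD(\cdot,u)$ has Hölder norm of order $s$ at most $\kappa/2$;
- $\|D(\cdot,u)-D(\cdot,u')\|_q\le\|u-u'\|^\beta$.

Let $\mathbb P^D$ be the law with conditional distribution functions $F_0+D(\cdot,u)$.

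**Lemma 3 (Two-Point Bound).** *If $D$ is admissible and $L\ge L_0$, then $\mathbb P^D\in\mathcal P$. Suppose further that $\mathbb P^D$ and $\mathbb P^0$ have the same conditional moments up to degree $J$. Apply a fixed map to each observation, and suppose that:*

- *the $\chi^2$-divergence of one mapped observation under $\mathbb P^D$ from its law under $\mathbb P^0$ is at most $1/(5n)$;*
- *$\hat\theta$ equals a fixed function of the mapped sample with probability at least $7/8$ under both laws.*

*Then $\mathbb E[R(\hat\theta)]\gtrsim D(0,0)^2$ under at least one of the two laws.*

*Proof.* The conditional densities lie in $[\kappa/2,3\kappa/2]$ on $[-1,1]$. This gives Assumption 2(d) and $R(\theta)\ge p\kappa(\theta-\theta^*)^2/4$. The monotone transport from $\mathbb P_u$ to $\mathbb P_{u'}$ moves each $x$ by at most $(2/\kappa)|D(x,u)-D(x,u')|$, which gives 2(c). Conditions 2(a) and 2(b) are immediate.

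The two optimal decisions differ by at least $2|D(0,0)|/(3\kappa)$. The mapped samples are within total variation $\frac12(e^{1/5}-1)^{1/2}<\frac14$. So the test that picks the optimal decision nearer to $\hat\theta$ has error probabilities summing to at least $1-\frac14-\frac28=\frac12$. An error forces $R(\hat\theta)\gtrsim D(0,0)^2$. ∎

**Lemma 4 (Perturbations Invisible to the Moments).** *For each $0<w\le\bar w$ there is $\varphi_w\in C^{\lceil s\rceil+1}(\mathbb R)$, supported in $[-1,1]$ and orthogonal to all polynomials of degree at most $J$, such that $\varphi_w(0)=1$ and*
$$|\varphi_w^{(l)}(x)|\lesssim w^{-l}(1+|x|/w)^{-2},\qquad 0\le l\le\lceil s\rceil+1.$$

*Proof.* Let $N=\lceil s\rceil+2$, $M=\lceil1/w\rceil+N$ and $S(t)=\sin(Mt)/(M\sin t)$. Define
$$\varphi_w(\sin t)=(\cos t)^{2N-1}\cos(4Mt)\,S(t)^2,\qquad |t|\le\pi/2.$$
Then $\int x^j\varphi_w(x)\,dx$ is the integral over $[-\pi/2,\pi/2]$ of
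$$(\sin t)^j(\cos t)^{2N}\cos(4Mt)\,S(t)^2.$$
This trigonometric polynomial is invariant under $t\mapsto\pi-t$, so that integral is half of its integral over a period. For $j\le J$, its frequencies have modulus at least $2M+2-2N-j>0$. The integral therefore vanishes.

Next, $|S^{(l)}(t)|\lesssim M^l(1+M|t|)^{-1}$ on $[-\pi/2,\pi/2]$. For $|t|\le1/M$ this holds because $S$ is an average of exponentials with frequencies below $M$. Elsewhere it follows from Leibniz's rule. Each application of $d/dx=(\cos t)^{-1}d/dt$ lowers the power of $\cos t$ by at most two. Since $M\asymp1/w$, the derivatives up to order $N-1$ satisfy the stated bounds and vanish at $\pm1$. ∎

Most of our alternatives have the form
$$D(x,u)=\varepsilon\delta\,\varphi_w(x)\,\chi(\|u\|/\varrho),\qquad \delta^{1/(s+1)}\le w\le\bar w,\qquad \varrho^\beta\ge\sqrt\varepsilon\,\delta w^{1/q},\tag{7}$$
where $\chi$ is bounded and Lipschitz with $\chi(0)=1$. Here $\partial_xD$ has Hölder norm $O(\varepsilon\delta w^{-s-1})=O(\varepsilon)$, and
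$$\|D(\cdot,u)-D(\cdot,u')\|_q\lesssim\varepsilon\delta w^{1/q}\big(\|u-u'\|/\varrho\big)^\beta\le\sqrt\varepsilon\,\|u-u'\|^\beta.$$
So $D$ is admissible for a small constant $\varepsilon$. Integration by parts shows that it preserves the moments up to degree $J$. The region $\|u\|\le h$ contributes
$$O(\varepsilon^2\delta^2h^d/w)\tag{8}$$
to the $\chi^2$-divergence. We will use the profiles
$$\chi_1(t)=\min\{1,(2-4t)_+\},\qquad \chi_2(t)=(1-|4t-3|)_+.$$

## B. Proofs in Section 3

### B.1. Proof of Theorem 1

Write $\delta=\delta_K$.

**The case $\Lambda\le1$.** Here $\delta=\bar w^{s+1}$. By Lemma 1, $\|\mathbb E_{u_0}T-G\|\lesssim\delta$. Minimizing $\|\mathbb E_{u_0}T\|$ over a $\delta$-grid therefore gives the upper bound without using the data.

For the lower bound, use (7) with $w=\bar w$, $\varrho^\beta=\delta w^{1/q}$ and $\chi=\chi_1$. By (8), $n$ times the divergence of a full observation is
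$$O(\varepsilon^2n\delta^{\nu+2}w^{r-1}).\tag{9}$$
This is $O(\varepsilon^2\Lambda)$, so Lemma 3 with the identity map applies to every rule.

**Scales when $\Lambda>1$.** Define
$$w_1=\delta^{1/(s+1)},\qquad w_{k+1}=n\delta^{\nu+2}w_k^r.$$
Then $w_{K+1}^{b_K}=n\delta^{\nu+2}w_1^{r^Kb_K}=n\delta^{1/\gamma_K}=\bar w^{b_K}$. Thus $w_{K+1}=\bar w>w_1$. Iterates of an increasing map are monotone, so $\delta\le w_1<\dots<w_{K+1}$.

**Upper bound.** Take $m_k=\lceil w_{k+1}/\delta^2\rceil$. Since
$$w_{k+1}/\delta^2=n\delta^\nu w_k^r\in[1/\delta,\ n\delta^\nu],$$
the sizes sum to $o(n)$, and each term of (5) is $O(\delta)$. Lemma 2 applies.

**Lower bound.** We find a range of radii that the rule does not resolve, and hide a perturbation there.

*Step 1: an unused range.* Put $h_0=0$ and $h_k=(\delta w_k^{1/q})^{1/\beta}$ for $1\le k\le K+1$. Then
$$nh_{k-1}^d=w_k/\delta^2\ge1/\delta,\qquad 2\le k\le K+1.\tag{10}$$
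Define the size of a neighborhood as $m$ for $m$ nearest neighbors, and as $nh^d$ for a ball of radius $h$. Let $\eta=\varepsilon^{d/4}$. The $K+1$ intervals $(\eta nh_{k-1}^d,\eta nh_k^d]$ are disjoint, so one contains none of the $K$ sizes. Fix that $k$, and put $\varrho_0=h_{k-1}$ and $\varrho=\sqrt\varepsilon\,h_k$. Every size is then either at most $\eta n\varrho_0^d$ or greater than $n\varrho^d/\eta$.

*Step 2: the alternative.* Let $\mathcal A=\{\varrho_0<\|u\|\le\varrho\}$, which may be empty. Choose $\chi=\chi_1-\alpha\chi_2$ so that
$$\int_{\mathcal A}\chi(\|u\|/\varrho)\,du=0.$$
If $\varrho_0\ge\varrho/2$, take $\alpha=0$. Otherwise $\mathcal A$ contains the support of $\chi_2(\|\cdot\|/\varrho)$, and $\alpha$ is bounded in terms of $d$. Define $D$ by (7) with $w=w_k$.

*Step 3: indistinguishability.* Map every covariate in $\mathcal A$ to one fixed point of $\mathcal A$, leaving everything else unchanged. By Step 2, the law of $\xi$ given $u\in\mathcal A$ is the same under $\mathbb P^D$ and $\mathbb P^0$. Only $\|u\|\le\varrho_0$ contributes to the divergence of a mapped observation. By (8) and (10), this divergence is $O(\varepsilon^2/n)$ for $k\ge2$. For $k=1$ it is zero.

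*Step 4: the rule is unaffected.* Let $n(h)$ count the covariates within distance $h$ of the origin, and consider
$$\mathcal E=\{n(\varrho_0)\ge\eta n\varrho_0^d,\ \ n(\varrho)\le n\varrho^d/\eta\}.$$
The second condition fails with probability at most $\eta$, by Markov's inequality. The first is trivial for $k=1$. For $k\ge2$ it fails with probability $O(\delta)$, by (10) and Chebyshev's inequality. Thus $\mathbb P(\mathcal E)\ge7/8$ for small $\varepsilon$ and large $n$.

On $\mathcal E$, each neighborhood either lies within radius $\varrho_0$ or contains all covariates within radius $\varrho$. The map in Step 3 therefore changes no membership, and hence leaves the decision unchanged. Lemma 3 gives a lower bound of order $D(0,0)^2=\varepsilon^2\delta^2$. ∎

### B.2. Proof of Theorem 2

Let $\psi\ge0$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Put
$$\omega(u)=\|u\|^{\beta/(s+1+1/q)},\qquad D(x,u)=\varepsilon\,\omega^{s+1}\psi(x/\omega),\qquad D(\cdot,0)=0.$$
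The Hölder norm of $\partial_xD$ is $O(\varepsilon)$. Also $\|\partial_\omega D\|_q\lesssim\varepsilon\omega^{s+1/q}$. Integrating in $\omega$ gives
$$\|D(\cdot,u)-D(\cdot,u')\|_q\lesssim\varepsilon\big|\|u\|^\beta-\|u'\|^\beta\big|\le\varepsilon\|u-u'\|^\beta.$$
So $D$ is admissible for a small fixed $\varepsilon$. Take $\mathbb P^\circ=\mathbb P^D$, for which $\theta^*=0$.

Let $\delta=n^{-\gamma_1}$, and let $h$ be the radius at which $\omega^{s+1}=\delta$. Then $nh^d=\delta^{-2}$, so $n(h)\le2\delta^{-2}$ with probability at least $1/2$. Condition on such covariates and on the weights. Either the covariates beyond $h$ carry weight at least $1/2$, or Cauchy–Schwarz gives $\|v\|_2\ge\delta/\sqrt8$.

For $0<t\le\delta/2$, write
$$\sum_iv_i\mathbf 1\{\xi_i\le-t\}=\tau-\kappa t+\sum_iv_iD(-t,u_i)+X,\tag{11}$$
where $X$ is conditionally centered. We have $D\ge0$, and $D(-t,u_i)\ge\varepsilon\delta$ whenever $\|u_i\|>h$.

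The indicators in (11) are independent, with means in $[\tau-\kappa,\tau+\kappa]$. Hence $\mathbb EX^2\asymp\|v\|_2^2$ and $\mathbb EX^4\lesssim\|v\|_2^4$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\gtrsim\|v\|_2$. By the Paley–Zygmund inequality, $X>c_1\|v\|_2$ with probability at least $c_1$, for a constant $c_1>0$.

On this event, (11) exceeds $\tau-\kappa t+\min\{\varepsilon/2,c_1/\sqrt8\}\delta$. Taking $t$ to be a small constant times $\delta$ makes (11) exceed $\tau$. The weighted objective then has a positive right derivative at $-t$. So $\hat\theta_{EO}\le-t$ and $R(\hat\theta_{EO})\gtrsim\delta^2$, with overall probability at least $c_1/2$. ∎

## C. Proofs in Section 4

### C.1. Proof of Theorem 3

Appendix B.1 settled the case $\Lambda\le1$ for all rules. Assume $\Lambda>1$, so that $\delta_\infty=(n\bar w^{-b_\infty})^{-\gamma_\infty}<\bar w^{s+1}$. Let $w_k=2^{k-K-1}\bar w$, where $K\ge1$ is the least integer with $w_1^{s+1}\le\delta_\infty$. Then $w_1^{s+1}\asymp\delta_\infty$ and $K=O(\log n)$. If $r=1$, then $\Lambda=(\bar w^{s+1}/\delta_\infty)^{\nu+2}$, so $K\asymp\log(e+\Lambda)$.

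Set $\mu=K$ if $r=1$ and $\mu=1$ otherwise, and define
$$t_k=\Big(\frac{w_k^{1-r}}{n\mu}\Big)^{1/(\nu+2)}.$$

**Upper bound.** Take $\delta=\rho_{n,J}^{1/2}$, and let $m_k$ be the ceiling of
$$w_k/(\mu t_k^2)=nt_k^\nu w_k^r.$$
These numbers are proportional to $w_k^{(\nu+2r)/(\nu+2)}$, so they grow geometrically. We have $t_k\lesssim\delta_\infty\lesssim w_1$ for all $k\le K$. Hence the reciprocal of the first number is $O(\mu t_1)=o(1)$, and the sizes sum to $o(n)$. The left side of (5) is at most a constant times
$$\delta_\infty+\sum_kt_k+\Big(\mu\sum_kt_k^2\Big)^{1/2}+\mu t_1.$$
For $r\ne1$, the $t_k$ are geometric and this is $O(\delta_\infty)$. For $r=1$, all $t_k$ equal $t=(nK)^{-1/(\nu+2)}$, and it is $O(Kt)$ with $Kt\asymp\rho_{n,J}^{1/2}$. Lemma 2 applies in both cases.

**Lower bound for $r\ne1$.** Use (7) with $\delta=\delta_\infty$, $\chi=\chi_1$ and $\varrho^\beta=\delta w^{1/q}$. Take $w=\bar w$ if $r<1$, and $w=\delta^{1/(s+1)}$ if $r>1$. In both cases $n\delta^{\nu+2}w^{r-1}=1$. Equation (9) and Lemma 3 give the claim.

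**Lower bound for $r=1$.** We perturb at all scales simultaneously. With $h_k=(tw_k^{1/q})^{1/\beta}$, set
$$D(x,u)=\varepsilon t\sum_{k=1}^K\varphi_{w_k}(x)\,\chi_1(\|u\|/h_k).$$
This preserves the moments. The Hölder norm of $\partial_xD$ is $O(\varepsilon t w_1^{-s-1})=O(\varepsilon)$, since $t\le\delta_\infty$. Because the $h_k$ are geometric, the derivative in $y=\|u\|$ satisfies
$$\|\partial_yD\|_q\lesssim\varepsilon\sum_kh_k^{\beta-1}\mathbf 1\{h_k/4<y<h_k/2\}\lesssim\varepsilon y^{\beta-1}.$$
Integrating in $y$ shows that $D$ is admissible for small $\varepsilon$.

For $k\le l$, Lemma 4 gives
$$\int|\varphi_{w_k}'\varphi_{w_l}'|\le\|\varphi'_{w_k}\|_1\|\varphi'_{w_l}\|_\infty\lesssim1/w_l.$$
The two radial profiles overlap on a set of probability at most $h_k^d=t^\nu w_k$. So the divergence of one observation is at most a constant times
$$\varepsilon^2t^{\nu+2}\sum_{k\le l}\frac{w_k}{w_l}\lesssim\varepsilon^2Kt^{\nu+2}=\frac{\varepsilon^2}n.$$
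Since $D(0,0)=\varepsilon Kt$, Lemma 3 completes the proof. ∎

### C.2. Proof of Theorem 4

By Lemma 1(i) and Bernstein's inequality, each $Y_m$ lies within $e(m)/2$ of its mean given the covariates, except with probability at most $2e^{-\lambda/C}$. There are polynomially many such averages. So all these bounds hold together with probability $1-O(n^{-2})$. Since $R$ is bounded, the complementary event is negligible.

Fix $\theta$, a level $k$ and a coordinate. By Lemma 1, the conditional bias of $Y_m$ is bounded by
$$B(m)=\begin{cases}C\min\{H_m^\beta w_k^{-1/q},\,w_k^{s+1}\},&k\ge2,\\ Cw_1^{s+1},&k=1,\end{cases}$$
which is nondecreasing in $m$. Let $m^*$ be the largest $m\le n$ with $B(m)\le e(m)/2$. It exists for large $n$, since $e(1)\ge\lambda$.

All intervals up to $m^*$ contain the target, so the algorithm's error is at most $2e(m^*)$. For $m\le m^*$ we have $e(m^*)\le e(m)$. For $m>m^*$ we have $e(m^*)\le2e(m^*+1)\le4B(m)$. The error is therefore at most
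$$8\min_m\{B(m)+e(m)\}.\tag{12}$$

Put $\delta=(n\bar w^{-b_\infty}/\lambda)^{-\gamma_\infty}$. Since $J\le n$ and $\gamma_\infty\le1/3$, we have $w_1\le\lambda/n<\delta<1$ for large $n$. We bound (12) in two cases.

- **$w_k\ge\delta^{1/(s+1)}$.** Then $k\ge2$. The formulas for $b_\infty$ and $\gamma_\infty$ give $w_k^{1-r}\le(n/\lambda)\delta^{\nu+2}$. So $m=\lceil\lambda w_k/\delta^2\rceil$ satisfies $m\le n$ and $m/n\lesssim\delta^\nu w_k^r$. We obtain $e(m)\le2\delta$ and, by (6), $\mathbb EB(m)^2\lesssim\delta^2$.
- **$w_k<\delta^{1/(s+1)}$.** Take $m=n$. Then $B(n)\lesssim\delta$. Also $\lambda w_k/n\le\bar w^{1-b_\infty}\delta^{1/\gamma_\infty}\le\delta^2$, so $e(n)\le2\delta$.

These bounds do not depend on $\theta$. Summing over levels shows that, on the event above, $\max_{\Theta_n}\|\widehat G-G\|$ has second moment $O(K^2\delta^2)$. Assumption 2(d) gives
$$\|\hat\theta-\theta^*\|\lesssim\frac1n+\max_{\Theta_n}\|\widehat G-G\|.$$
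Hence $\mathbb E[R(\hat\theta)]\lesssim K^2\delta^2\lesssim(n(J+1)^{b_\infty})^{-2\gamma_\infty}\log^4n$. ∎
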